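# On the Role of Generalization in Detectability of Adversarial Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box attacks design adversarial examples on a substitute classifier, and Wang and Farnia have linked their transferability to the substitute's generalization. In this paper, we ask what the same $\lambda$-optimal attacks reveal to an observer who sees only unlabeled inputs. For two classes, we prove that the clean and attacked input distributions determine the label posterior wherever the substitute's gradient is nonzero. This follows from a sharp total variation inequality that holds for every differentiable substitute, penalty, dimension and data distribution. For smooth problems, we deduce a dichotomy. A substitute that misfits the posterior is exposed by $O(\lambda^2)$ unlabeled samples, while exposing a Bayes-optimal one takes $\Omega(\lambda^4)$. The attacks that stay hidden are exactly those that are maximally transferable to first order. We also determine, for every smooth substitute and up to universal constants, how many unlabeled examples replace one labeled example. Finally, we show that with three or more classes, both the dichotomy and label recovery fail for every smooth substitute.

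## 1 Introduction

Deep neural networks classify natural data accurately, yet small designed perturbations can change their predictions. These perturbations often remain effective on other models. An adversary with no access to a target can therefore attack a substitute and submit the resulting examples [1].

Wang and Farnia [2] study this practice through the max-min adversarial example game [3]. They associate with each substitute a $\lambda$-optimal attack, which maximizes the substitute's loss minus a quadratic penalty. They bound the generalization error of its transferability score and present evidence that substitutes that generalize better also transfer better.

The transferability score is defined using labels, but the operator of a deployed classifier sees only inputs. This raises a question that, to our knowledge, has not been studied: **what do the unlabeled outputs of a $\lambda$-optimal attack reveal, and which substitutes can keep the attack hidden?**

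In this work, we show that the answer depends on how well the substitute generalizes, in the sense of fitting the true label posterior. The attack moves different classes in different directions. For a Bayes-optimal substitute these motions cancel on average, because a score function has mean zero. The converse is less evident, since a nonzero average motion might circulate without changing the input distribution. We prove that such circulation is impossible with two classes and always possible with more. Our contributions are:

- Proving a sharp, distribution-free inequality showing that hiding a two-class attack requires learning the posterior (Theorem 1)
- Showing that low detectability, Bayes optimality and maximal transferability are equivalent for smooth, nondegenerate two-class problems (Theorem 2)
- Giving matching upper and lower bounds for learning from unlabeled adversarial examples (Theorem 3)
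- Establishing the opposite behavior for every smooth substitute with at least three classes (Theorem 4)

## 2 Related Work

The closest work on detection is [4, 5], which shows experimentally that kernel two-sample tests [6] can expose batches of adversarial examples. These papers do not characterize the substitutes whose attacks can be exposed. Reference [7] studies detection of individual inputs, while we use the distributional notion of secrecy from steganography [8]. In another related work, [9] uses cryptography to construct tasks that admit undetectable transferable attacks. The penalized attack goes back to [10], and the cross-entropy game against all classifiers is analyzed in [11, 12].

That attacks can expose labels to a supervised learner is known as label leaking [13]. Reference [14] trains accurate classifiers on adversarial examples annotated with the attack's target labels, and [15] explains this for one-hidden-layer networks. In our setting the examples carry no annotation, and the substitute may have any depth and need not be trained. Learning from two unlabeled samples is studied in [16] under a different mechanism, a known difference in class priors.

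Several of our tools are classical. Uniqueness of a measure with given marginals on two graphs, or on an acyclic support, is studied in [17, 18]. Our chains and alternating sums are the "lightning bolts" of approximation theory [19]. Passing from a transported signed measure to its absolute value is an elementary form of renormalization [20]. Lemma 4 is the standard dimension count for underdetermined differential operators; see [21, §2.3.8].

## 3 Preliminaries: Substitute Classifiers and $\lambda$-Optimal Attacks

Let $X\in\mathbb R^d$ have law $\rho$, and let $Y\in\mathcal Y=\{0,\dots,K-1\}$ have posterior $\eta_y(x)=P(Y=y\mid X=x)$, where $K\ge2$. A fixed substitute outputs softmax probabilities $p_y(x)$ and has cross-entropy loss $\ell_y=-\log p_y$. Following [2], its $\lambda$-optimal attack outputs $Z=T_Y(X)$, where
$$T_y(x)\in\operatorname*{arg\,max}_z\Big\{\ell_y(z)-\frac\lambda2\|z-x\|^2\Big\}.\tag{1}$$
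We assume that Borel maximizers exist, as they do for Lipschitz logits. For a differentiable substitute, the first-order condition gives
$$S_y(T_y(x))=x,\qquad S_y:=\mathrm{Id}-\tfrac1\lambda\nabla\ell_y.\tag{2}$$
Thus each $T_y$ is injective, even if (1) is not concave.

The transferability score $\mathcal L_{\rm transfer}$ is the infimum of the risk on $(Z,Y)$ over a target class. For cross-entropy and all measurable targets, it is the conditional entropy $H(Y\mid Z)$.

When $K=2$, we write $p=p_1$, $\eta=\eta_1$ and $h=\log\frac p{1-p}$, so that $\nabla\ell_y=(p-y)\nabla h$. We denote pushforward by $T_\#$ and set $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$.

## 4 A Total Variation Approach to Detecting Adversarial Examples

An observer without labels can sample only the first of the following objects.

**Definition 1.** The *attacked input distribution* is the law of $Z$, namely $Q_\eta=\sum_y(T_y)_\#(\eta_y\rho)$. For $K=2$, the *attack gap* is
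$$\gamma(x)=p(T_0(x))-p(T_1(x)).$$

By (1), $p(T_0(x))\ge p(x)\ge p(T_1(x))$, so $\gamma\ge0$. If $\nabla h(x)\ne0$, then $T_y(x)\ne x$ by (2), and both inequalities are strict. All theorems are proved in the Appendix.

**Theorem 1.** *Let $K=2$. Consider any differentiable substitute, any $\lambda>0$ and any input distribution $\rho$.*

*(a) All posteriors $\eta,\eta'$ satisfy*
$$\mathrm{TV}(Q_\eta,Q_{\eta'})\ \ge\ \mathbb E\big[\gamma(X)\,|\eta(X)-\eta'(X)|\big].\tag{3}$$
*The constant $1$ is best possible.*

*(b) There is a function $\eta^\circ$, depending only on $\rho$ and the attack, such that every posterior $\eta$ satisfies*
$$\mathrm{TV}(Q_\eta,\rho)\ \ge\ \tfrac12\,\mathbb E\big[\gamma(X)\,|\eta(X)-\eta^\circ(X)|\big].$$

By part (a), the two unlabeled distributions and the attack determine the posterior away from the critical points of $h$, however inaccurate the substitute is.

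Part (b) says that hiding is as hard as learning. If $\gamma\ge\gamma_0$ and $\mathrm{TV}(Q_\eta,\rho)\le t$, then the attack and $\rho$ already specify $\eta$ up to $L^1(\rho)$ error $2t/\gamma_0$. This holds however the substitute was trained.

Next, we show that for small perturbations the substitute's own prediction $p$ can take the place of $\eta^\circ$. We use the following assumptions.

**Assumption 1.** The logits are $C^\infty$, and each of their partial derivatives of positive order is bounded. We fix bounds $\|\nabla\ell_y\|\le L$ and $\|\nabla^2\ell_y\|_2\le\beta$, and take $\lambda>\beta$.

**Assumption 2.** The input law has a positive $C^2$ density, also denoted $\rho$, and $\nabla^2\log\rho$ is bounded. Also, $\mathbb Ee^{t\|X\|}<\infty$ for some $t>0$.

**Assumption 3.** Each $\log\eta_y$ is $C^2$ with bounded gradient and Hessian.

Assumption 1 covers tanh and softplus networks, and makes $S_y$ a diffeomorphism with inverse $T_y$. Assumption 2 covers any bounded random vector plus independent isotropic Gaussian noise.

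Under Assumption 3, put $\kappa^2=\mathbb E\|\nabla\log\eta_Y(X)\|^2$. Using $\eta$ as the target and applying Taylor's theorem, every attack with $\mathbb E\|Z-X\|^2=\epsilon^2$ satisfies
$$H(Y\mid Z)\le H(Y\mid X)+\kappa\epsilon+O(\epsilon^2).$$

**Definition 2.** A substitute's attack is *maximally transferable* if it attains this bound to first order:
$$\lim_{\lambda\to\infty}\frac{H(Y\mid Z)-H(Y\mid X)}{(\mathbb E\|Z-X\|^2)^{1/2}}=\kappa .$$

In the detection problem, a test receives $n$ clean inputs and $n$ further independent inputs. It must decide whether the latter come from $\rho$ or from $Q_\eta$, with both error probabilities at most $1/3$.

**Theorem 2.** *Let $K=2$, and suppose that Assumptions 1 and 2 hold. Define the substitute's weighted population error by*
$$\mathcal E=\mathbb E\big[p(1-p)\,\|\nabla h\|^2\,|p-\eta|\big].$$

*(a) There are $C,\lambda_0$, depending only on $\rho$ and the substitute, such that for every posterior $\eta$ and every $\lambda\ge\lambda_0$,*
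$$\mathrm{TV}(Q_\eta,\rho)\ \ge\ \frac{\mathcal E}{\lambda}-\frac C{\lambda^2}.$$
*The coefficient of $\mathcal E/\lambda$ is best possible.*

*(b) Fix $\rho,\eta,h$ and let $\lambda\to\infty$. If $\mathcal E>0$, a Gaussian-kernel two-sample test that knows none of them detects the attack with $n=O(\lambda^2)$. If $\mathcal E=0$, every test needs $n=\Omega(\lambda^4)$, even if it knows all three.*

*(c) Suppose also that Assumption 3 holds, $\eta$ is nonconstant, and $\nabla h\neq0$ almost everywhere. Then the attack is maximally transferable if and only if $\mathcal E=0$, that is, $p=\eta$.*

In the setting of part (c), the adversary faces no first-order trade-off between secrecy and transferability when choosing a substitute. Each holds exactly when the substitute is Bayes-optimal.

## 5 A Generalization Error Bound for Unlabeled Adversarial Examples

In this section, we turn identifiability into a learning guarantee. The learner knows the attack maps, as happens when the adversary uses a public substitute and a known penalty. It receives $n$ samples from $\rho$ and $n$ independent samples from $Q_\eta$, with no labels and no pairing. The clean inputs lie in a known nonempty open set $\Omega$.

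**Definition 3.** A *chain of length $k$* consists of points $x_1,\dots,x_k\in\Omega$, with repetitions allowed, and labels $a_i\ne b_i$ such that
$$T_{b_i}(x_i)=T_{a_{i+1}}(x_{i+1})\quad\text{and}\quad b_i\ne a_{i+1}\qquad(1\le i<k).$$
The *chain length* $N\in[1,\infty]$ of the attack is the supremum of such $k$.

For a class $\mathcal G$ of Borel functions $\Omega\times\mathcal Y\to[0,1]$, taken countable for measurability, define the worst-case Rademacher complexity
$$\mathcal R_n(\mathcal G)=\sup_{e_1,\dots,e_n\in\Omega\times\mathcal Y}\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\varepsilon_i\,g(e_i)\Big|,$$
where the $\varepsilon_i$ are independent uniform signs.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(a) If $N<\infty$, there is an unbiased estimator $\widehat{\mathcal L}(g)$ of $\mathbb Eg(X,Y)$ computed from the unlabeled samples. For every data distribution, with probability at least $1-\omega$,*
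$$\sup_{g\in\mathcal G}\big|\widehat{\mathcal L}(g)-\mathbb Eg(X,Y)\big|\le 8N\,\mathcal R_n(\mathcal G)+2N\sqrt{\frac{\log(1/\omega)}n}.$$

*(b) For all $m,n\ge1$, there is a class of $2^m$ classifiers such that every learner has expected excess classification error at least*
$$\tfrac1{72}\min\big\{1,\,N\sqrt{m/n}\big\}$$
*on some data distribution.*

*(c) If $\Omega$ contains a ball of radius $r$, then $N\ge\lambda r/(2L)$. If $K=2$, then $N\le1/\inf_\Omega\gamma$. In particular, $N=\Theta(\lambda)$ when $K=2$, $\Omega$ is bounded and $\nabla h\ne0$ on $\overline\Omega$.*

A class of $2^m$ functions has $\mathcal R_n=O(\sqrt{m/n})$. Hence the minimax excess error for the worst such class is $\Theta(\min\{1,N\sqrt{m/n}\})$, with universal constants, for each individual substitute. The corresponding rate with labels is $\Theta(\min\{1,\sqrt{m/n}\})$. One labeled example is therefore worth $\Theta(N^2)$ unlabeled ones, which is $\Theta(\lambda^2)$ in the last case of part (c).

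Part (a) also applies when $g(x,y)$ is a bounded loss of a target on $(T_y(x),y)$. Minimizing $\widehat{\mathcal L}$ then estimates $\mathcal L_{\rm transfer}$ and finds a nearly optimal response to the attack, without labels. Unlike the bound of [2], this guarantee concerns one fixed substitute.

## 6 Negative Results

We now show that neither the two-class hypothesis nor differentiability can be removed.

### 6.1 Detectability and Generalization with More Classes

**Theorem 4.** *Let $K\ge3$, and consider any substitute satisfying Assumption 1.*

*(a) If $\Omega$ contains a ball of radius $r$ and $\lambda>d(\beta+L/r)/\log(K-1)$, then $N=\infty$.*

*(b) Let $\rho$ satisfy Assumption 2 and let $O$ be any nonempty open set. There is a posterior $\eta\ne p$, independent of $\lambda$, that satisfies Assumption 3, equals $p$ outside $O$, and for which detection needs $\Omega(\lambda^4)$ samples.*

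By part (a) and Theorem 3(b), no sample size gives a distribution-free learning guarantee once the perturbations are small enough.

The ambiguity can be exact. Take unit vectors $u_0,u_1,u_2\in\mathbb R^2$ with zero sum, and logits $\langle u_y,x\rangle$. By symmetry, $\sum_yp_y(tu_k)u_y=c(t)u_k$ for a bounded continuous function $c$. Choose $t$ with $t-c(t)/\lambda=1/\lambda$. For distinct $i,j,k$,
$$S_j(tu_k)=(u_k+u_j)/\lambda=-u_i/\lambda.$$
Let $\rho$ be uniform on the points $-u_i/\lambda$. The labelings $i\mapsto i+1$ and $i\mapsto i-1$ modulo $3$ disagree everywhere, yet both make $Z$ uniform on the points $tu_k$.

### 6.2 Detectability and Generalization with ReLU Substitutes

Take $K=2$, $h(x)=|x_1|-|x_2|$ and $a=1/(2\lambda)$. For the input $(a,a)$ with label $0$, any maximizer of (1) has $z_1\ge a$ and $0\le z_2\le a$, so $p(z)\ge1/2$. If $z_2>0$, stationarity gives $p(z)=\lambda(a-z_2)<1/2$, a contradiction. Thus $T_0(a,a)=(t,0)$ for some $t>0$.

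Choose maximizers symmetrically at the four points $(\pm a,\pm a)$, and let $\rho$ be uniform on them. The XOR labeling and its negation both make $Z$ uniform on the four points $(\pm t,0),(0,\pm t)$. Since $\gamma>0$, inequality (3) fails for this network with four ReLU units.

## 7 Conclusion

We have shown that a two-class $\lambda$-optimal attack reveals the label posterior, and that it can stay hidden only to the extent that it already encodes that posterior. With more classes, errors of the substitute can circulate unseen. Our results are theoretical, and the constant $C$ and the sample sizes in Theorem 2 may depend on the dimension. It would be useful to bound them through the substitute's weight norms, and to determine when labels can be recovered without knowing the substitute.

## Appendix A: Proofs

Throughout, $s=1/\lambda$.

### A.1 Proof of Theorem 1

**Lemma 1.** *If a Borel map $T$ has a Borel left inverse $S$, then $|T_\#\sigma|=T_\#|\sigma|$ for every finite signed measure $\sigma$.*

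*Proof.* Let $A$ carry $\sigma^+$ and let its complement carry $\sigma^-$. Since $T^{-1}(S^{-1}A)=A$, the set $S^{-1}A$ carries $T_\#\sigma^+$ and its complement carries $T_\#\sigma^-$. These two measures are therefore the Jordan decomposition of $T_\#\sigma$. ∎

**Part (a).** Put $\sigma=(\eta-\eta')\rho$ and $\sigma_y=(T_y)_\#\sigma$, so that $Q_\eta-Q_{\eta'}=\sigma_1-\sigma_0$. By (2) and Lemma 1,
$$\int\gamma\,d|\sigma|=\int\big(p-\tfrac12\big)\,d\big(|\sigma_0|-|\sigma_1|\big)\le\tfrac12\big\||\sigma_0|-|\sigma_1|\big\|_1\le\tfrac12\|\sigma_0-\sigma_1\|_1.$$
This is (3).

For sharpness, take $d=1$, $h(x)=x$ and $\lambda>1/4$. Let $\rho$ be uniform on the points $x_i=is$ with $|i|\le k$, and let $\eta\equiv1$, $\eta'\equiv0$. Since $S_1-S_0=s$, we have $T_0(x_i)=T_1(x_{i+1})$. The left side of (3) is $1/(2k+1)$. The right side telescopes to
$$\frac{p(T_0(x_k))-p(T_1(x_{-k}))}{2k+1},$$
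and the ratio of the two sides tends to $1$ as $k\to\infty$.

**Part (b).** The posteriors form a weak-* compact subset of $L^\infty(\rho)$. For each Borel set $A$, the map $\eta\mapsto Q_\eta(A)$ is weak-* continuous. Hence $\eta\mapsto\mathrm{TV}(Q_\eta,\rho)$ is lower semicontinuous and has a minimizer $\eta^\circ$. The triangle inequality gives $\mathrm{TV}(Q_\eta,Q_{\eta^\circ})\le2\,\mathrm{TV}(Q_\eta,\rho)$, and (3) finishes the proof. ∎

### A.2 Proof of Theorem 2

We begin with an expansion that holds for any number of classes.

**Lemma 2.** *Under Assumptions 1–3, let $J=\rho\sum_y\eta_y\nabla\ell_y$. As $s\to0$,*
$$\chi^2\big(P_{Z,Y}\,\|\,P_{X,Y}\big)=O(s^2),\qquad \Big\|\frac{dQ_\eta}{d\rho}-1+s\,\frac{\operatorname{div}J}{\rho}\Big\|_{L^2(\rho)}=O(s^2).$$
*If $\operatorname{div}J=0$, then $\mathrm{TV}(Q_\eta,\rho)=O(s^2)$ and detection needs $\Omega(s^{-4})$ samples.*

*Proof.* Let $\mu_y=\rho\eta_y$. The density of $(T_y)_\#\mu_y$ is
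$$\nu_y(z)=\mu_y\big(z-s\nabla\ell_y(z)\big)\det\big(I-s\nabla^2\ell_y(z)\big).$$
The Hessian of $\log\mu_y$ is bounded. Taylor's theorem therefore gives, uniformly in $z$,
$$\log\frac{\nu_y}{\mu_y}=-sD_y+O(s^2),\qquad D_y=\nabla\log\mu_y\cdot\nabla\ell_y+\Delta\ell_y=\frac{\operatorname{div}(\mu_y\nabla\ell_y)}{\mu_y},$$
with $|D_y(z)|\le C(1+\|z\|)$. Since $|e^u-1-u|\le u^2e^{|u|}$,
$$\Big|\frac{\nu_y}{\mu_y}-1+sD_y\Big|\le Cs^2(1+\|z\|)^2e^{Cs\|z\|}.$$
By Assumption 2, the right side has $L^2(\rho)$ norm $O(s^2)$. This proves the first estimate. Averaging with weights $\eta_y$ proves the second.

If $\operatorname{div}J=0$, then $\chi^2(Q_\eta\|\rho)=O(s^4)$. This gives the total variation bound and also $\mathrm{KL}(Q_\eta^{\otimes n}\|\rho^{\otimes n})=O(ns^4)$. Pinsker's inequality yields the sample bound. ∎

The lemma applies to $\eta=p$ with $J=0$, because $\sum_yp_y\nabla\ell_y=-\nabla\sum_yp_y=0$.

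**Part (a).** By (2), $T_y(x)=x+s\nabla\ell_y(x)+O(s^2)$ uniformly in $x$. Since $\nabla\ell_0-\nabla\ell_1=\nabla h$, it follows that
$$\gamma=s\,p(1-p)\|\nabla h\|^2+O(s^2)\tag{4}$$
uniformly. Theorem 1 and Lemma 2 now give
$$\mathrm{TV}(Q_\eta,\rho)\ge\mathrm{TV}(Q_\eta,Q_p)-\mathrm{TV}(Q_p,\rho)\ge s\mathcal E-Cs^2,$$
where $C$ does not depend on $\eta$.

For sharpness, take $d=1$, $h(x)=x$ and Gaussian $\rho$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, unimodal, compactly supported and equal to $1$ on $[-R,R]$. For small $\epsilon>0$, the posterior $\eta=p+\epsilon\zeta/\rho$ satisfies Assumption 3 and has $J=-\epsilon\zeta$. By Lemma 2,
$$\lambda\,\mathrm{TV}(Q_\eta,\rho)\to\frac\epsilon2\int|\zeta'|=\epsilon,\qquad\text{while}\qquad\mathcal E=\epsilon\int\zeta p'.$$
Finally, $\int\zeta p'\to1$ as $R\to\infty$.

**Part (b).** If $\mathcal E=0$, then $\eta=p$ almost everywhere off the critical set of $h$. Both attack maps fix that set pointwise, so $Q_\eta=Q_p$ and Lemma 2 applies.

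Now let $\mathcal E>0$ and $\sigma=(p-\eta)\rho$. We claim that $\operatorname{div}(\sigma\nabla h)\neq0$ as a distribution. Suppose otherwise, and let $\phi_t$ be the flow of $\nabla h$, which consists of smooth diffeomorphisms. For $\psi\in C_c^\infty$,
$$\frac d{dt}\int\psi\circ\phi_t\,d\sigma=\int\nabla(\psi\circ\phi_t)\cdot\nabla h\,d\sigma=0.$$
Thus $\sigma$ is invariant under $\phi_1$, and by Lemma 1 so is $|\sigma|$. Consequently $\int(p\circ\phi_1-p)\,d|\sigma|=0$. The integrand is nonnegative, and it is positive wherever $\nabla h\ne0$. This forces $\mathcal E=0$, a contradiction.

The maximum mean discrepancy $M$ for the kernel $e^{-\|x-x'\|^2/2}$ satisfies
$$M^2=\mathbb E_{\xi\sim\mathcal N(0,I)}\big|\mathbb Ee^{i\xi\cdot Z}-\mathbb Ee^{i\xi\cdot X}\big|^2.$$
Multiplied by $\lambda$, the inner difference is bounded in modulus by $L\|\xi\|$ and converges to $i\int e^{i\xi\cdot x}\,\xi\cdot\nabla h\,d\sigma$. This limit is continuous in $\xi$ and is the Fourier transform of the nonzero distribution $-\operatorname{div}(\sigma\nabla h)$. By dominated convergence, $\lambda M$ has a positive limit.

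The kernel features have norm one, so the distance $\widehat M$ between the two empirical mean embeddings satisfies $\mathbb E(\widehat M-M)^2\le2/n$. The same holds under the null hypothesis with $M=0$. By Markov's inequality, rejecting when $\widehat M>\sqrt{6/n}$ has both errors at most $1/3$ once $n>24/M^2$, and this threshold is $O(\lambda^2)$.

**Part (c).** Put $\ell^*_y=-\log\eta_y$. We have
$$H(Y\mid Z)=\mathbb E\ell_Y^*(Z)-\mathbb E\,\mathrm{KL}\big(P_{Y\mid Z}\,\|\,(\eta_y(Z))_y\big).$$
By the chain rule, the last expectation is at most $\mathrm{KL}(P_{Z,Y}\|P_{X,Y})$, which is $O(s^2)$ by Lemma 2. Expanding the first term shows that the limit in Definition 2 equals
$$\frac{\mathbb E\langle\nabla\ell_Y^*(X),\nabla\ell_Y(X)\rangle}{(\mathbb E\|\nabla\ell_Y(X)\|^2)^{1/2}}.$$
If $p=\eta$, this is $\kappa$.

Conversely, suppose that the limit is $\kappa$, which is positive because $\eta$ is nonconstant. Equality in Cauchy–Schwarz gives $\nabla\ell_y=c\nabla\ell_y^*$ almost everywhere, for both labels and some $c>0$. Hence
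$$(p-\eta)\nabla h=\sum_y\eta_y\nabla\ell_y=c\sum_y\eta_y\nabla\ell_y^*=0,$$
so $p=\eta$. ∎

### A.3 Proof of Theorem 3

Form a bipartite multigraph with left vertices $\Omega$ and right vertices $\bigcup_yT_y(\Omega)$, regarded as disjoint sets. Each pair $(x,y)$ is an edge joining $x$ to $T_y(x)$. By injectivity, distinct edges at a vertex have distinct labels. Thus all degrees are at most $K$, and a chain of length $k$ is a nonbacktracking walk $z_0,x_1,z_1,\dots,x_k,z_k$.

**Lemma 3.** *If $N<\infty$, every component is a finite tree of diameter at most $2N$. The components can be rooted so that the path from a vertex to its root is a Borel function of that vertex.*

*Proof.* A cycle, including a pair of parallel edges, would give arbitrarily long chains. Left vertices have degree $K\ge2$, so a simple path with $k\ge1$ left vertices extends to a chain of length $k$. Such a path therefore has at most $2N$ edges. Bounded degree makes each component finite.

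Root each component at its lexicographically first left vertex. A vertex's component is found by evaluating finitely many compositions of the maps $T_y,S_y$ and testing membership in $\Omega$. The construction is therefore Borel. ∎

**Part (a).** Let $e_1(v),e_2(v),\dots$ be the edges from a vertex $v$ to its root, in order. Define
$$\Phi_g(v)=\sum_{j=1}^{2N}(-1)^{j-1}g(e_j(v)),$$
where missing edges contribute zero. Then $|\Phi_g|\le N$. If $e$ joins $v$ to its parent $v'$, then $\Phi_g(v)=g(e)-\Phi_g(v')$. Hence every edge satisfies
$$g(x,y)=\Phi_g(x)+\Phi_g(T_y(x)).$$
Treating the clean samples $X_i$ as left vertices and the attacked samples $Z_i$ as right vertices, we obtain the unbiased estimator
$$\widehat{\mathcal L}(g)=\frac1n\sum_{i=1}^n\Phi_g(X_i)+\frac1n\sum_{i=1}^n\Phi_g(Z_i).$$

Its error is a signed sum of $4N$ centered empirical averages, one for each $j$ and each of the two samples. By symmetrization, the supremum over $g$ of the absolute value of each has expectation at most $2\mathcal R_n(\mathcal G)$. Missing edges do not affect this bound, because deleting terms cannot increase a Rademacher average, by Jensen's inequality. The expected uniform error is thus at most $8N\mathcal R_n(\mathcal G)$.

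Changing one of the $2n$ observations changes the uniform error by at most $2N/n$. McDiarmid's inequality gives the stated bound.

**Part (b).** Let $k=\min\{N,\lceil\sqrt n\rceil\}$ and fix a chain of length $k$. Its points depend continuously on $x_1$ through $x_{i+1}=S_{a_{i+1}}(T_{b_i}(x_i))$. Since $\Omega$ is open, every nearby starting point also gives a chain. Components are countable, so we can choose $m$ such chains in distinct components.

Each chosen chain is a simple path or contains a simple cycle. In the first case, keep the path and assign weights $w_i=\sin(\pi i/(k+1))$, so that $w_0=w_{k+1}=0$. In the second case, keep the cycle and assign weights $w_i=1$. In either case, write $a_i,b_i$ for the labels of the edges entering and leaving $x_i$. The average weight over the left vertices of each piece is at least $1/2$; for a path this follows from $\sum_i w_i\ge\sum_i w_i^2=(k+1)/2$.

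Give each piece mass $1/m$, spread uniformly over its left vertices, and set
$$\epsilon=\tfrac19\min\{1,k\sqrt{m/n}\}=\tfrac19\min\{1,N\sqrt{m/n}\}.$$
For $\theta\in\{\pm1\}^m$, give the point $x_i$ in piece $j$ the label $b_i$ with probability $(1+\epsilon\theta_jw_i)/2$, and the label $a_i$ otherwise. Our class consists of the $2^m$ Bayes classifiers $f_\theta$.

The clean input law does not depend on $\theta$. On a cycle, neither does the attacked law. On a path, each of the $k+1$ right vertices has mass at least $1/(4mk)$, and flipping $\theta_j$ changes the mass of $z_i$ by
$$\frac{\epsilon\,|w_i-w_{i+1}|}{mk}\le\frac{\pi\epsilon}{mk(k+1)}.$$
So the attacked laws for neighboring values of $\theta$ have $\chi^2$-divergence at most $4\pi^2\epsilon^2/(mk^2)\le1/(2n)$. By Pinsker's inequality, the laws of the complete observations are within total variation $1/2$.

For uniformly random $\theta$, any learner therefore disagrees with $f_\theta$ at each left vertex with probability at least $1/4$. A disagreement at $x_i$ costs at least $\epsilon w_i$ in conditional excess error. The average excess error is at least $\epsilon/8$, as claimed.

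**Part (c).** Start at the center of the ball and iterate $x_{i+1}=S_1(T_0(x_i))$. Each step has length at most $2L/\lambda$, which gives the lower bound on $N$.

If $K=2$, all the labels $a_i$ in a chain are equal. After reversing the chain if necessary, we may assume that $a_i=1$ and $b_i=0$. Then
$$\sum_{i=1}^k\gamma(x_i)=p(T_0(x_k))-p(T_1(x_1))\le1,$$
which gives the upper bound. The last assertion follows from (4) and compactness of $\overline\Omega$. ∎

### A.4 Proof of Theorem 4

**Lemma 4.** *Let $A_1,A_2$ be smooth vector fields on a nonempty open set $O\subseteq\mathbb R^d$. There are $v_1,v_2\in C_c^\infty(O)$, not both zero, with $\operatorname{div}(v_1A_1+v_2A_2)=0$.*

*Proof.* Consider the $2\binom{2d}d$ operators $\psi\mapsto\partial^\alpha(A_j\cdot\nabla\psi)$, where $|\alpha|\le d$ and $j\in\{1,2\}$. Each has order at most $d+1$, so it is described by $\binom{2d+1}d<2\binom{2d}d$ smooth coefficients. The coefficient vectors form a matrix with more columns than rows.

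Near a point where its rank is maximal, this matrix has constant rank, so its kernel has a smooth nonvanishing section. On some ball $O'\subseteq O$, we thus obtain differential operators $P_1,P_2$ with smooth coefficients, not both zero, such that
$$P_1(A_1\cdot\nabla\psi)+P_2(A_2\cdot\nabla\psi)=0\qquad\text{for all smooth }\psi.$$
Let $P_j^*$ be the formal adjoints, and choose $\varphi\in C_c^\infty(O')$ so that the functions $v_j=P_j^*\varphi$ are not both zero. Integration by parts gives $\int(v_1A_1+v_2A_2)\cdot\nabla\psi=0$ for every smooth $\psi$. ∎

**Part (a).** Since $N$ increases with $\Omega$, we may take $\Omega$ to be the open ball $B$ of radius $r$. Suppose that $N<\infty$, and root the components as in Lemma 3.

Let $B_y$ be the set of $x\in B$ whose edge toward the root is $(x,y)$. These Borel sets are disjoint. If $x\in B\setminus B_y$, then $(x,y)$ is instead the edge from $T_y(x)$ toward the root. Hence the sets $T_y(B\setminus B_y)$ are also disjoint. They lie in the concentric ball of radius $r+sL$.

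Each $S_y$ is $(1+s\beta)$-Lipschitz, so
$$(K-1)\operatorname{vol}(B)\le\sum_y\operatorname{vol}(B\setminus B_y)\le(1+s\beta)^d\Big(1+\frac{sL}r\Big)^d\operatorname{vol}(B).$$
This gives $\log(K-1)\le sd(\beta+L/r)$, contradicting the hypothesis on $\lambda$.

**Part (b).** Apply Lemma 4 to $A_j=\nabla(\ell_j-\ell_0)$. Define
$$\eta_1=p_1+\frac{\epsilon v_1}\rho,\qquad\eta_2=p_2+\frac{\epsilon v_2}\rho,\qquad\eta_0=p_0-\frac{\epsilon(v_1+v_2)}\rho,$$
and let $\eta_y=p_y$ for all other labels. The functions $v_j$ have compact support, so for small $\epsilon>0$ this is a posterior satisfying Assumption 3. It differs from $p$, and only inside $O$.

The corresponding field $J=\epsilon(v_1A_1+v_2A_2)$ is divergence-free. By Lemma 2, detection needs $\Omega(\lambda^4)$ samples. ∎
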